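# No Label, How Much Regret? Exact Approximation Thresholds for Learning with Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning with Label Proportions (LLP), a learner sees bags of observations and the fraction of positives in each, and is compared with an Oracle that sees every label. The strongest guarantee available on an instance is its *minimax regret*: the least excess of regularized empirical risk that one linear classifier can secure against all consistent labelings. We determine how closely polynomial-time learners can approach it, assuming NP ≠ RP and with the dimension part of the input.

For every strictly convex, twice differentiable symmetric proper scoring loss, one convex minimization attains an explicit ratio $\rho(\phi)$ determined by the loss's generator $\phi$, and no smaller constant is achievable. This ratio is 4 for the square loss and larger for all others. It is finite exactly when $\phi$ is finite on the whole line and has doubling curvature.

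For the logistic and Matsushita losses the ratio is infinite, and we find its exact rate of growth. If all impure bags have proportions in $[\beta,1-\beta]$, the best ratio is $1/\beta$, even with only two bags, one of them pure. For bags of size at most $k$, it is $k$. The lower bounds rest on a low-error Label Cover theorem in which the solution is isolated.

## 1 Introduction

Labels are often published only as group statistics, as with election returns and medical registries. Patrini, Nock, Rivera and Caetano [1], building on [2], showed that for symmetric proper scoring losses (SPSL) the labels enter the risk of a linear classifier through one vector, the *mean operator*. Their Laplacian Mean Map (LMM) estimates this vector. Their Alternating Mean Map (AMM) then searches the labelings that agree with the proportions. In experiments, both often come close to the fully supervised Oracle.

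How much closer could a better algorithm be guaranteed to come? Some instances leave so many labelings open that no classifier is close to the Oracle for all of them. A fair benchmark is therefore the best guarantee that *the given instance* permits. We identify the fraction of this guarantee that can be obtained efficiently, loss by loss.

**Related work.** Statistical analyses of LLP, such as [3, 4], assume randomly formed bags. Here, as in [1], the bags are arbitrary. Known hardness results concern finding a hypothesis that reproduces the proportions [5, 6, 7]. For instance, Saket [6] shows that it is hard for a halfspace to match more than a $1/k+o(1)$ fraction of bags of size at most $k$. These results do not address the regret of a convex loss.

Minimax regret was proposed for incomplete data in [8] and is classical in robust optimization. With interval costs, optimizing for the midpoint gives ratio 2 [9], and our $1/\beta$ upper bound is an asymmetric version of that argument. Minimax regret for linear programs with interval costs is NP-hard [10], and [11] excludes ratios below about 1.028 under the Unique Games Conjecture. In optimal recovery, any consistent point is within a factor 2 of the best estimate [12], while exact Chebyshev centers can be NP-hard to compute [13]. Bregman analogues of these centers are studied in [14]. We know of no earlier approximation threshold for the regret of LLP, nor of one determined as a function of the loss.

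**Contributions.** We attach to each strictly convex, twice differentiable SPSL a constant $\rho(\phi)\in[4,\infty]$ and prove that it is the approximation threshold (Theorems 2 and 4). For non-increasing losses, including the logistic and hinge losses, we prove the finer threshold $1/\beta$ (Theorems 2 and 5). Both are attained by minimizing the bag-empirical risk that appears in the generalization bound of [1].

The main work is in the lower bounds. We construct hard Label Cover instances in which *every* assignment is almost entirely inconsistent away from one hidden solution (Theorem 3). This also settles the best ratio for estimating the mean operator (Theorem 6).

Section 2 states the results, Section 3 applies them to LMM and AMM, and Section 4 concludes. Proofs are in the Supplementary Material.

## 2 LLP and minimax regret: theoretical results and algorithms

**Learning setting.** Observations $x_1,\dots,x_m\in\mathbb Q^d$ are partitioned into bags, and bag $j$ comes with its proportion $\hat\pi_j$ of positives. A bag is *pure* if $\hat\pi_j\in\{0,1\}$. For $0<\beta\le1/2$, an instance is *$\beta$-balanced* if every impure bag has $\hat\pi_j\in[\beta,1-\beta]$. Bags of size at most $k$ are $1/k$-balanced.

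Let $\Sigma_{\hat\pi}\subseteq\{0,1\}^m$ be the set of labelings consistent with the proportions. Its average $\bar y$ gives each observation the proportion of its bag. The mean operator of $y$ is $\mu(y)\doteq\frac1m\sum_i(2y_i-1)x_i$.

Fix a convex loss $F:\mathbb R\to\mathbb R_+$ and $\lambda>0$. For $y\in[0,1]^m$, let
$$L(y,\theta)\doteq\frac1m\sum_i\big[y_iF(\theta^\top x_i)+(1-y_i)F(-\theta^\top x_i)\big]+\lambda\|\theta\|_2^2 .$$
The Oracle for $y$ is the minimizer $\theta_y$. Define
$$\mathrm{Reg}(y,\theta)\doteq L(y,\theta)-L(y,\theta_y),\qquad \mathrm{Reg}(\theta)\doteq\max_{y\in\Sigma_{\hat\pi}}\mathrm{Reg}(y,\theta),\qquad \mathrm{OPT}\doteq\inf_\theta\mathrm{Reg}(\theta).$$

A learner *achieves ratio $\varrho$ with slack $\xi$* if it runs in randomized polynomial time and, with probability at least $2/3$, returns $\hat\theta\in\mathbb Q^d$ with
$$\mathrm{Reg}(\hat\theta)\le\varrho\,\mathrm{OPT}+\xi .$$
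Our lower bounds allow a constant slack, so they do not depend on numerical precision.

**The constant of a loss.** Up to constants that can be dropped or absorbed into $\lambda$, an SPSL is $F(z)=\phi^\star(-z)$ [1, eq. (2)]. The generator $\phi$ is closed, convex and symmetric about $1/2$, with $\phi(0)=0$. Writing $A\doteq\phi^\star$, symmetry gives $A(h)-A(-h)=h$, so
$$yF(h)+(1-y)F(-h)=A(h)-yh. \tag{1}$$

Call the loss *regular* if it is strictly convex and twice differentiable on $\mathbb R$. Then $A'(0)=1/2$, and $A'$ is an increasing bijection onto an open interval $I$, with inverse $\phi'$. The three losses listed in [1] are regular. For $p,p'\in I$, the Bregman divergence and Jensen gap are
$$D(p'\|p)\doteq\phi(p')-\phi(p)-\phi'(p)(p'-p),$$
$$J_s(p,p')\doteq(1-s)\phi(p)+s\phi(p')-\phi((1-s)p+sp').$$
Set
$$\rho_s\doteq\sup_{p\ne p'}\frac{D(p'\|p)}{J_s(p,p')},\qquad\qquad \rho(\phi)\doteq\inf_{0<s<1}\rho_s. \tag{2}$$

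**Lemma 1** *For every regular SPSL:*

*(i) $\rho_s\ge1/(s(1-s))$, so $\rho(\phi)\ge4$.*

*(ii) $\rho(\phi)<\infty$ iff $I=\mathbb R$ and the curvature of $\phi$ is doubling, that is, for some $C$ and all $p\in\mathbb R$, $e>0$,*
$$\phi'(p+2e)-\phi'(p-2e)\le C\,[\phi'(p+e)-\phi'(p-e)].$$

*(iii) $\rho(\phi)=4$ iff $\phi$ is quadratic on $\mathbb R$, that is, iff $F$ is the square loss up to scaling.*

(Subsection S.1) Intermediate values occur. The generator $(p-\frac12)^2+(p-\frac12)^4-\frac5{16}$ satisfies (ii) with $C=8$, so its constant is finite and larger than 4.

**The Centroid Mean Map (CMM) algorithm.** By (1), $L(y,\theta)$ depends on $y$ only through $\mu(y)$. Algorithm 1 plugs in the average of the consistent mean operators. Its objective is the regularized bag-empirical risk of [1, Theorem 8]. For the losses in Table 1, it can be minimized in polynomial time to any slack.

> **Algorithm 1** Centroid Mean Map (CMM)
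>
> **Input** bags, proportions, loss $F$, $\lambda>0$
>
> Step 1: let $\bar y_i\leftarrow\hat\pi_j$ for each $x_i$ in bag $j$
>
> Step 2: let $\theta_{\bar y}\leftarrow\arg\min_\theta L(\bar y,\theta)$
>
> **Return** $\theta_{\bar y}$

**Theorem 2** *(i) For a regular SPSL with $\rho(\phi)<\infty$ and any $y^0\in\mathrm{conv}\,\Sigma_{\hat\pi}$, we have $\mathrm{Reg}(\theta_{y^0})\le\rho(\phi)\,\mathrm{OPT}$.*

*(ii) For any convex loss and any $\beta$-balanced instance, $\mathrm{Reg}(\theta_{\bar y})\le\mathrm{OPT}/\beta$.*

(Subsection S.2) CMM never examines how the consistent labelings differ from one another. We now show that no efficient examination improves these ratios.

**Label Cover with an isolated solution.** A Label Cover instance is a bipartite multigraph $(U,V,E)$, regular on each side, with a map $\varpi_e:[K]\to[R]$ on each edge. For $w\in\mathbb R^{U\times[K]}$, average over the edges at $v$ to define
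$$q^w_v(b)\doteq\mathbb E_{e=(u,v)}\sum_{a:\varpi_e(a)=b}w_{ua},\qquad\qquad\|q\|^2\doteq\mathbb E_v\sum_bq_v(b)^2 .$$
Let $W\doteq\{w\ge0:\sum_aw_{ua}\le1\ \forall u\}$. An *assignment* is a $w\in W$ with exactly one 1 in each row.

**Theorem 3** *For every $\delta>0$ there are constants $K\ge3$ and $R$ such that every NP language has a randomized polynomial-time reduction to Label Cover with these alphabets, as follows. Non-members always yield case No. Members yield case Yes with at least inverse-polynomial probability.*

* ***No:*** *$\|q^w\|^2\le\delta$ for all $w\in W$.*
* ***Yes:*** *some assignment $w^*$ makes each $q_v^{w^*}$ a point mass, at a label $b_v^*$, and*
$$\mathbb E_v\sum_{b\ne b_v^*}q_v^w(b)^2\le\delta\qquad\text{for all }w\in W. \tag{3}$$

(Subsection S.3) Without (3), this is the usual hardness of Label Cover. Property (3) is what keeps OPT small in our reductions: a classifier has to hedge against only one hidden labeling.

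We start from the smooth and strong PCPs of Paradise [15]. Repetition at one fixed length does not give (3), since small perturbations of the solution remain partly consistent. We therefore mix many lengths and show that few of them can be affected. The proof borrows the ideas of hiding a few questions among many [18], of using collision probability as a potential [19], and of choosing a random scale, which appears for example in [7].

**Matching lower bounds.**

**Theorem 4** *Fix a regular SPSL, $\lambda>0$ and $1\le\varrho<\rho(\phi)$. There is $\xi>0$ such that, unless NP = RP, no learner achieves ratio $\varrho$ with slack $\xi$. This holds even when all bags, some of them pure, have size bounded by a constant depending on $\phi$ and $\varrho$.*

(Subsection S.5) The two quantities in (2) have a direct meaning in the reduction. A learner that cannot find the hidden labeling pays the divergence $D$. A classifier that hedges against it pays the Jensen gap $J_s$.

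For the logistic loss $I=(0,1)$, so no constant ratio is achievable. The next result gives the exact dependence on the proportions.

**Theorem 5** *Let $F\ge0$ be convex, non-increasing and differentiable at $0$, with $F'(0)<0$. Fix $\lambda>0$, $0<\varepsilon<1$, and $\beta=\kappa/k\le1/2$ with $\kappa,k$ positive integers. There is $\xi>0$ such that, unless NP = RP, no learner achieves ratio $1/\beta-\varepsilon$ with slack $\xi$. This holds for each of the following classes of instances:*

*(a) two bags, with proportions $\beta$ and $1$;*

*(b) bags of size $k$, each with proportion $\beta$ or $1$.*

(Subsection S.6) Case (a) shows that hardness persists with very few large bags, the regime of the largest experiments in [1]. Table 1 collects the thresholds.

Table 1: Best constant ratio to the minimax regret in polynomial time, assuming NP ≠ RP.

| loss | $F(z)$ | all instances | $\beta$-balanced | bag size $\le k$ |
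|---|---|---|---|---|
| square | $(1-z)^2/4$ | $4$ | $\le\min\{4,1/\beta\}$ | $\le\min\{4,k\}$ |
| logistic | $\log(1+e^{-z})$ | $\infty$ | $1/\beta$ | $k$ |
| Matsushita | $(\sqrt{1+z^2}-z)/2$ | $\infty$ | $1/\beta$ | $k$ |
| hinge (not an SPSL) | $\max\{0,1-z\}$ | $\infty$ | $1/\beta$ | $k$ |

## 3 Consequences for LMM and AMM

**Estimating the mean operator.** Let $\mathrm{err}(c)\doteq\max_{y\in\Sigma_{\hat\pi}}\|c-\mu(y)\|_2$. By the triangle inequality, the mean operator of any consistent labeling has error at most $2\min_c\mathrm{err}(c)$. AMM holds such a labeling after its first pass.

**Theorem 6** *Fix $0<\varepsilon<1$. Unless NP = RP, no randomized polynomial-time estimator has error at most $(2-\varepsilon)\min_c\mathrm{err}(c)$ with probability $2/3$ on every instance. This holds even when each bag has exactly one positive and a constant size depending on $\varepsilon$.*

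(Subsection S.7) Thus no choice of Laplacian, and no polynomial number of further alternations, improves this worst-case factor.

Theorem 3 of [1] asserts an error bound for LMM that can vanish as the bags move apart. We do not use it, and it cannot hold as stated. Take the bags $\{T,3T\}$ and $\{-T,-3T\}$, both with proportion $1/2$. The first bag's mean operator may be $T$ or $-T$, so every estimate errs by at least $T$ for some consistent labeling. With unit weights, similarity $v^{G,1}$ and their parameter $\varepsilon=e^{-T}$, the asserted bound tends to 0.

**Fitting the classifier.** Both variants of AMM return $\theta_y$ for a consistent $y$. When $\rho(\phi)<\infty$, Theorems 2 and 4 show that their first pass already has the optimal ratio.

For the logistic loss, their ratio is unbounded even at $\beta=1/2$. Take the single bag $\{T,-T\}$ with proportion $1/2$. The classifier $\theta=0$ shows that $\mathrm{OPT}\le\log2$. The Oracle of either labeling has margin
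$$z_T=\arg\min_z\,[F(z)+\lambda z^2/T^2],$$
which tends to infinity with $T$. Under the other labeling, its regret is $F(-z_T)-F(z_T)=z_T$. CMM has ratio at most 2 on every $1/2$-balanced instance.

## 4 Conclusion

All regular SPSLs share one sufficient statistic, but they differ in how well uncertainty about that statistic can be handled efficiently. Unless NP = RP, the price is exactly $\rho(\phi)$, and the square loss alone minimizes it. For the logistic loss on $\beta$-balanced bags, the price is exactly $1/\beta$.

These statements concern linear outputs, empirical risk, unbounded dimension and the worst consistent labeling. The hard instances of Theorems 4 and 5 contain pure bags. Assumptions about the data may allow better guarantees. We have not determined the threshold of the square loss at a fixed $\beta$, or whether P ≠ NP suffices for the lower bounds.

# Supplementary Material on Proofs

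## S.1 Proof of Lemma 1

**(i)** Since $A'$ is not constant, $A''(h)>0$ for some $h$. At $p=A'(h)$, the derivative $\phi''(p)$ exists and is positive. Taylor's formula gives $J_s(p,p+e)/D(p+e\|p)\to s(1-s)$ as $e\to0$.

**(ii)** The link between doubling and quasi-metric behavior of Bregman divergences is known from Monge–Ampère theory [20]. We prove the form we need.

Parametrize the segment from $p$ to $p'$ by $x\in[0,1]$, and let $\nu$ be the Stieltjes measure of $\phi'$ in this coordinate. Then
$$D(p'\|p)=|p'-p|\int(1-x)\,d\nu,\qquad J_s(p,p')=|p'-p|\int\min\{(1-s)x,\,s(1-x)\}\,d\nu .$$
Under doubling, $D(p'\|p)\le C|p'-p|\,\nu[\frac14,\frac34]\le8C\,J_{1/2}(p,p')$, so $\rho(\phi)<\infty$.

Conversely, suppose $\rho_s<\infty$. Add the inequalities $D\le\rho_sJ_s$ for both orientations of the segment. With $e=1/(4\rho_s)$, this gives
$$\nu[0,1]\le2\rho_s\int\min\{x,1-x\}\,d\nu\le\tfrac12\nu[0,1]+\rho_s\,\nu[e,1-e].$$
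Thus shrinking a segment concentrically by the factor $1-2e$ divides its measure by at most $2\rho_s$. After a fixed number of iterations, every compact segment of $I$ has measure at most a constant times that of its middle half.

Suppose $I$ had a finite endpoint. Let $p$ tend to it with $p'$ fixed. The middle halves stay in a compact subset of $I$, while $|\phi'(p)-\phi'(p')|\to\infty$. This is a contradiction, so $I=\mathbb R$.

**(iii)** A quadratic has $J_s=s(1-s)D$, so its constant is 4.

Conversely, let $\rho(\phi)=4$. By (i), any minimizing sequence of values of $s$ tends to $1/2$. Hence $D\le4J_{1/2}$ everywhere, and $I=\mathbb R$ by (ii). This inequality is linear in $\phi$ and translation invariant, so it holds for every mollification $f$ of $\phi$. For such a smooth $f$,
$$D(p+e\|p)-4J_{1/2}(p,p+e)=-f'''(p)\,e^3/12+O(e^4).$$
Both signs of $e$ are allowed, so $f'''=0$. Therefore $\phi$, a pointwise limit of quadratics, is quadratic. ∎

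## S.2 Proof of Theorem 2

**(i)** Convex duality gives
$$A(h)+\phi(p)-ph=D(p\|A'(h)). \tag{4}$$
The gradient of $L(y,\cdot)$ vanishes at $\theta_y$, so (1) and (4) yield
$$\mathrm{Reg}(y,\theta)=\frac1m\sum_iD\big(A'(\theta_y^\top x_i)\,\big\|\,A'(\theta^\top x_i)\big)+\lambda\|\theta-\theta_y\|_2^2. \tag{5}$$

For any $r\in I$,
$$(1-s)D(p\|r)+sD(p'\|r)=J_s(p,p')+D\big((1-s)p+sp'\,\|\,r\big).$$
Hence, for any $s$ with $\rho_s<\infty$,
$$D(p'\|p)\le\rho_s\,[(1-s)D(p\|r)+sD(p'\|r)].$$
The same inequality holds for squared Euclidean distance, because $\rho_s\ge1/(s(1-s))$. Applying it to each term of (5) gives, for all $y\in\Sigma_{\hat\pi}$ and all $\theta$,
$$\mathrm{Reg}(y,\theta_{y^0})\le\rho_s\,[(1-s)\mathrm{Reg}(y^0,\theta)+s\,\mathrm{Reg}(y,\theta)]\le\rho_s\,\mathrm{Reg}(\theta).$$
The last step uses the convexity of $\mathrm{Reg}(\cdot,\theta)$, which is a supremum of affine functions. Take infima over $\theta$ and $s$.

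**(ii)** Fix $y\in\Sigma_{\hat\pi}$ and put $y'\doteq(\bar y-\beta y)/(1-\beta)$. By balance, $y'\in[0,1]^m$. It has the prescribed integer sum on each bag, so $y'\in\mathrm{conv}\,\Sigma_{\hat\pi}$.

Fix $\theta$, let $r\doteq\mathrm{Reg}(\theta)$, and consider the affine function $\Delta(\cdot)\doteq L(\cdot,\theta_{\bar y})-L(\cdot,\theta)$. We have $\Delta\ge-r$ on $\Sigma_{\hat\pi}$, hence at $y'$. Also $\Delta(\bar y)\le0$. Since $\bar y=\beta y+(1-\beta)y'$, we get $\beta\Delta(y)\le(1-\beta)r$. Therefore
$$\mathrm{Reg}(y,\theta_{\bar y})\le\Delta(y)+r\le r/\beta .\qquad∎$$

## S.3 Proof of Theorem 3

We use the following result. It was stated as Hypothesis 1 in [16] and proved by Paradise [15], with uniqueness supplied by [17].

> There are constants $Q,B,\alpha_0>0$ such that every NP language has a randomized polynomial-time reduction to $Q$-CNF formulas in which each variable occurs at most $B$ times, as follows. For non-members, every truth assignment violates at least an $\alpha_0$ fraction of the clauses (case No). For members, with at least inverse-polynomial probability, there is a satisfying truth assignment $z^*$, and every $z$ violates at least an $\alpha_0\,\mathrm{dist}(z,z^*)$ fraction (case Yes). Here dist is relative Hamming distance.

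**Preparation.** Delete unused variables, and let $N$ be the number that remain. In this subsection, $x\in[N]$ denotes a variable. A *test* reads $Q$ variables and accepts a nonempty set of answers in $\{0,1\}^Q$.

Make $Q$ tests out of each clause. For each variable $x$ occurring $o_x$ times, add $B-o_x$ tests that read $(x,\dots,x)$ and accept everything. There are now $M=NB$ tests, and a uniform position of a uniform test reads a uniform variable. At least a $1/B$ fraction of the tests are clauses, so the guarantees above hold with $\alpha\doteq\alpha_0/B$.

Call a pair $(x,b)\in[N]\times\{0,1\}$ *wrong* if we are in case No, or if we are in case Yes and $b\ne z^*(x)$. In both cases, every $z$ fails at least an $\alpha\Pr_x[(x,z(x))\text{ is wrong}]$ fraction of the tests.

**Construction.** Put $\gamma\doteq\alpha/(\alpha+Q)$ and choose an integer $\Lambda\ge2$ with
$$2(1+\gamma)^{-\Lambda}+2/\Lambda\le\delta .$$
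Let $s_l\doteq\Lambda^{2l}$ for $0\le l\le\Lambda$, and let $S\doteq s_\Lambda$ and $t\doteq S+18\cdot4^S$.

Take $U=[M]^t$ and $K=2^{Qt}$. Through a fixed surjection, the labels of $u$ stand for the tuples of accepted answers to its $t$ tests. Take $V=[\Lambda]\times[N]^S$, with label set $\{0,1\}^S$. There is one edge for each outcome of the following uniform choices.

1. Choose $u$ and a permutation of its $t$ tests.
2. Choose one position in each of the first $S$ permuted tests. Let $X_1,\dots,X_S$ be the variables read.
3. Choose $l\in[\Lambda]$ and $X'\in[N]^S$.

The edge joins $u$ to $v=(l,X_1,\dots,X_{s_l},X'_{s_l+1},\dots,X'_S)$. It maps a label of $u$ to its answers at the first $s_l$ chosen positions, padded with zeros. Both endpoints of a uniform edge are uniform, so the graph is regular on each side. Its size is polynomial.

In case Yes, let $w^*$ answer according to $z^*$. Each $q_v^{w^*}$ is then the point mass at the padded string with no wrong pair.

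Now fix $w\in W$. Increasing $w$ increases $q^w$, so we may assume that each row $w_u$ is a probability vector. Draw a uniform edge and a label from $w_u$. Let $(C_r,A_r)_{r\le t}$ be the permuted tests and their answers. This sequence is exchangeable, and the $C_r$ are independent and uniform.

For $r\le S$, let $B_r$ be the answer at the $r$-th chosen position, and let $N_r$ count the wrong pairs among $(X_1,B_1),\dots,(X_r,B_r)$. Put
$$q_r(\boldsymbol b\,|\,\boldsymbol x)\doteq\Pr[B_{\le r}=\boldsymbol b\mid X_{\le r}=\boldsymbol x],\qquad Y_r\doteq q_r(B_{\le r}\,|\,X_{\le r}).$$
The bounds required in both cases are exactly
$$\frac1\Lambda\sum_{l=1}^\Lambda\mathbb E\big[Y_{s_l}\mathbf 1\{N_{s_l}\ge1\}\big]\le\delta. \tag{6}$$

**Step 1: one test.** Let $f(c,a)$ be a function of a test $c$ and an accepted answer $a$. For a uniform test $c$ and position $i$, define
$$(\mathcal Tf)(x,b)\doteq\mathbb E\Big[\sum_{a:a_i=b}f(c,a)\ \Big|\ c\text{ reads }x\text{ at position }i\Big].$$
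We use the norm
$$\|g\|_\gamma^2\doteq\mathbb E_x\sum_b\big(1+\gamma\mathbf 1\{(x,b)\text{ wrong}\}\big)\,g(x,b)^2 .$$
We claim that if $f\ge0$ and $\omega(c)\doteq\sum_af(c,a)$, then
$$\|\mathcal Tf\|_\gamma\le\mathbb E\omega+\sqrt{2\operatorname{Var}\omega}. \tag{7}$$

First suppose $\omega\equiv1$. Let $g=\mathcal Tf$, let $z(x)$ maximize $g(x,\cdot)$, and put $\iota\doteq\mathbb E_x\min_bg(x,b)$. Then $\iota$ is the probability that a random answer bit disagrees with $z$.

If $z$ fails a test, every accepted answer disagrees with $z$ in some position. So $z$ fails at most a $Q\iota$ fraction of the tests, and $\Pr_x[(x,z(x))\text{ wrong}]\le Q\iota/\alpha$. A random answer bit is therefore wrong with probability at most $\iota+Q\iota/\alpha=\iota/\gamma$. Using $\sum_bg^2\le\max_bg$ and $g^2\le g$,
$$\|g\|_\gamma^2\le(1-\iota)+\gamma\cdot\iota/\gamma=1 .$$

In general, write $f=\omega\hat f$, where each $\hat f(c,\cdot)$ is a probability vector, and split $f=(\mathbb E\omega)\hat f+(\omega-\mathbb E\omega)\hat f$. The image of the first part has norm at most $\mathbb E\omega$. At each $x$, the image of the second has $\ell_1$ norm at most $\mathbb E[\,|\omega-\mathbb E\omega|\mid x]$. By Jensen's inequality and $1+\gamma\le2$, its squared norm is at most $2\operatorname{Var}\omega$. This proves (7).

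**Step 2: strings with many wrong pairs.** Let $\Gamma_r\doteq\mathbb E[Y_r(1+\gamma)^{N_r}]$, so that $\Gamma_0=1$. Fix $r<S$, $\boldsymbol x$ and $\boldsymbol b$, and write $q=q_r(\boldsymbol b|\boldsymbol x)$.

Condition on $X_{\le r}=\boldsymbol x$. The tests $C_{r+1},\dots,C_t$ remain independent and uniform. By exchangeability,
$$\omega(c)\doteq\Pr[B_{\le r}=\boldsymbol b\mid\boldsymbol x,\ C_j=c]$$
is the same function for every $j>r$, and it has mean $q$. The variables $\omega(C_j)-q$ are projections of $\mathbf 1\{B_{\le r}=\boldsymbol b\}$ onto mutually orthogonal subspaces. Bessel's inequality gives $(t-r)\operatorname{Var}\omega\le q$. Hence $\sqrt{2\operatorname{Var}\omega}\le2^{-S}\sqrt q/3$.

Apply (7) to
$$f(c,a)\doteq\Pr[B_{\le r}=\boldsymbol b,\ A_{r+1}=a\mid\boldsymbol x,\ C_{r+1}=c].$$
The next position is chosen independently, so $(\mathcal Tf)(x',b')=q_{r+1}(\boldsymbol bb'|\boldsymbol xx')$. We obtain
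$$\|\mathcal Tf\|_\gamma^2\le(q+2^{-S}\sqrt q/3)^2\le q^2+2^{-S}q .$$
Multiply by $1+\gamma$ raised to the number of wrong pairs in $(\boldsymbol x,\boldsymbol b)$, a factor of at most $2^r$. Summing over $\boldsymbol b$ and averaging over $\boldsymbol x$ gives $\Gamma_{r+1}\le\Gamma_r+2^{r-S}$. Thus $\Gamma_r\le2$ for all $r\le S$, and
$$\mathbb E\big[Y_r\mathbf 1\{N_r\ge\Lambda\}\big]\le2(1+\gamma)^{-\Lambda}. \tag{8}$$

**Step 3: strings with few wrong pairs.** Exchangeability gives $\mathbb E[N_{s_{l-1}}\mid N_{s_l}]=N_{s_l}/\Lambda^2$. By Markov's inequality, $\Pr[N_{s_{l-1}}\ge1,\ N_{s_l}<\Lambda]\le1/\Lambda$. Therefore
$$\Pr[1\le N_{s_l}<\Lambda]\le\Pr[N_{s_{l-1}}=0<N_{s_l}]+1/\Lambda .$$
The events on the right are disjoint for different $l$. So the left side averages to at most $2/\Lambda$ over $l$. Together with $Y_r\le1$ and (8), this proves (6). ∎

## S.4 Conventions for the reductions

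*Certificates.* We always apply Theorem 3 with a rational $\delta$. Call $w\in W$ a *certificate* if $\|q^w\|^2>\delta$. This condition is checkable in polynomial time for rational $w$, and no certificate exists in case No. To prove NP = RP, it suffices to compute a certificate in case Yes from the output of a successful learner.

*Weights.* We give the observations rational weights, with a polynomially bounded common denominator and a constant total $Z$. Weights are realized by duplicating observations and bags. The weighted sum of losses plus $Z$ times the penalty is then $ZL$.

*Regularization.* Multiplying all observations by $T$ and dividing $\theta$ by $T$ replaces $\lambda$ by $\lambda/T^2$. With an integer $T=O(\sqrt d)$, the penalty falls below any prescribed positive constant on any prescribed cube $\|\theta\|_\infty\le B$. We apply this scaling last and use the unscaled coordinates throughout.

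## S.5 Proof of Theorem 4

**Step 1: a game with two scenarios.** Since $\varrho<\rho(\phi)$, every $s\in[0,1]$ has a pair $p\ne p'$ with $\varrho J_s(p,p')<D(p'\|p)$. By compactness, finitely many pairs $(p_j,p'_j)$ suffice for all $s$. Each $J_s$ is continuous and concave in $s$, so the minimax theorem gives weights $c_j\ge0$ with
$$\varrho J^*<D^*,\qquad J^*\doteq\max_s\sum_jc_jJ_s(p_j,p_j'),\qquad D^*\doteq\sum_jc_jD(p_j'\|p_j).$$
By continuity, we may take $c_j>0$ and all of $c_j,p_j,p'_j$ rational.

For $q\in[0,1]$, put
$$P_j(q)\doteq p_j+q(p_j'-p_j),\qquad H(q)\doteq\sum_jc_j\,\phi(P_j(q)).$$
The Bregman divergence of $H$ is $D_H(q\|s)=\sum_jc_jD(P_j(q)\|P_j(s))$, and $D_H(1\|0)=D^*$. Choose $s^*$ with $H'(s^*)=H(1)-H(0)$. Then $D_H(0\|s^*)=D_H(1\|s^*)=J^*$, so by convexity
$$D_H(q\|s^*)\le J^*\qquad(0\le q\le1). \tag{9}$$

Fix a rational $\eta$ with $0<\eta<(D^*-\varrho J^*)/(3\varrho+4)$. Since $D_H(q\|0)=o(q)$ as $q\to0$, there is a positive integer $C$ with
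$$D_H(q\|0)\le\eta q+Cq^2\qquad(0\le q\le1). \tag{10}$$
Apply Theorem 3 with $\delta=\eta/C$. Let $B\doteq\max_{j,q}|\phi'(P_j(q))|$.

**Step 2: the instance.** The classifier has coordinates $\theta_{vbj}$. For each triple $(v,b,j)$, include the corresponding basis vector as a negative singleton bag of weight $c_j/|V|$.

Averaging over the edges at $u$, define vectors $g_{ua}$ by
$$g_{ua}^\top\theta\doteq\mathbb E_{e=(u,v)}\sum_jc_j\Big[p_j\sum_b\theta_{vbj}+(p_j'-p_j)\,\theta_{v,\varpi_e(a),j}\Big].$$
Their $\ell_1$ norms are bounded by a constant. Let $\tau>0$ be a small rational. For each $u$, include a bag with exactly one positive among the $K$ observations
$$x_{ua}\doteq\tau\Big(g_{ua}-\frac1{K-2}\sum_{a'}g_{ua'}\Big),$$
each of weight $1/(\tau|U|)$. These satisfy $x_{ua}-\frac12\sum_{a'}x_{ua'}=\tau g_{ua}$.

A consistent labeling $y$ selects one $a$ in each copy of bag $u$. Let $w_u$ be the distribution of these selections. By (1),
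$$ZL(y,\theta)=KA(0)/\tau+\Psi(w,\theta)+\Omega(\theta),$$
where
$$\begin{aligned}\Psi(w,\theta)&\doteq\mathbb E_v\sum_{b,j}c_jA(\theta_{vbj})-\mathbb E_u\sum_aw_{ua}\,g_{ua}^\top\theta\\&=\mathbb E_v\sum_{b,j}c_j\big[A(\theta_{vbj})-P_j(q_v^w(b))\,\theta_{vbj}\big],\\ \Omega(\theta)&\doteq\frac1\tau\,\mathbb E_u\sum_a\Big[A(\theta^\top x_{ua})-A(0)-\tfrac12\theta^\top x_{ua}\Big]+\frac{Z\lambda}{T^2}\|\theta\|_2^2 .\end{aligned}$$

Since $A'(0)=1/2$, we have $\Omega\ge0$. On the cube $\|\theta\|_\infty\le B$, each bracket in $\Omega$ is $o(\tau)$, uniformly over instances. Choose the constant $\tau$, and then $T$, so that $\Omega\le\eta$ on this cube.

Let $\mathcal R(w,\theta)\doteq\Psi(w,\theta)-\min\Psi(w,\cdot)$. The minimum is attained at $\theta_{vbj}=\phi'(P_j(q_v^w(b)))$, which lies in the cube. Hence
$$\mathcal R(w,\theta)-\eta\le Z\,\mathrm{Reg}(y,\theta)\le\mathcal R(w,\theta)+\Omega(\theta). \tag{11}$$
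If $\theta_{vbj}=\phi'(P_j(s_{vb}))$ with $s_{vb}\in[0,1]$, then (4) gives
$$\mathcal R(w,\theta)=\mathbb E_v\sum_bD_H\big(q^w_v(b)\,\|\,s_{vb}\big). \tag{12}$$

**Step 3: OPT is small in case Yes.** Take $s_{vb}=s^*$ for $b=b_v^*$, and $s_{vb}=0$ otherwise. By (9), the labels $b_v^*$ contribute at most $J^*$ to (12). By (10) and (3), the other labels contribute at most $\eta+C\delta=2\eta$. This holds for every $w$, so (11) gives
$$Z\,\mathrm{OPT}\le J^*+3\eta .$$

**Step 4: decoding.** Let $\hat\theta$ have ratio $\varrho$ with slack $\xi\doteq\eta/Z$. By (11),
$$\mathcal R(w^*,\hat\theta)\le\varrho(J^*+3\eta)+2\eta<D^*-2\eta .$$
Let $\hat w$ be the assignment that picks, at each $u$, a label maximizing $g_{ua}^\top\hat\theta$. It is computable in polynomial time, and $\Psi(\hat w,\hat\theta)\le\Psi(w^*,\hat\theta)$.

Let $\theta^0$ correspond to $s_{vb}\equiv0$. Its coordinates do not depend on $b$, so $\Psi(\hat w,\theta^0)=\Psi(w^*,\theta^0)$. Also $\mathcal R(w^*,\theta^0)=D^*$ by (12). Using (10) and (12),
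$$\begin{aligned}\eta+C\|q^{\hat w}\|^2&\ge\mathcal R(\hat w,\theta^0)\ge\Psi(\hat w,\theta^0)-\Psi(\hat w,\hat\theta)\\&\ge\Psi(w^*,\theta^0)-\Psi(w^*,\hat\theta)=D^*-\mathcal R(w^*,\hat\theta)>2\eta .\end{aligned}$$
Thus $\|q^{\hat w}\|^2>\delta$, and $\hat w$ is a certificate. ∎

## S.6 Proof of Theorem 5

Fix a rational $\eta$ with $0<\eta<\varepsilon\beta^3/10$, and apply Theorem 3 with $\delta=\eta^2$.

**Step 1: a linear game.** We use a biased version of the long code [21]. For $g\in\mathbb Z_k^R$ and $b\in[R]$, let
$$\chi_b(g)\doteq\mathbf 1\{g_b\in\{0,\dots,\kappa-1\}\}-\beta .$$
For uniform $g$, these functions are centered, pairwise orthogonal and bounded by 1 in absolute value.

Call the pairs $(v,g)$ *mixed points*. In this subsection, an expectation without a subscript is over all mixed points, including any equally numerous copies. For a labeling $y$ of these points, define
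$$h_w(v,g)\doteq\sum_bq_v^w(b)\chi_b(g),\qquad P(y,w)\doteq\mathbb E[y\,h_w].$$
Then $\mathbb Eh_w=0$. Orthogonality and regularity of the graph give, respectively,
$$|P(y,w)|\le\|q^w\|,\qquad|P(y,w)|\le\mathbb E_u\|w_u\|_1. \tag{13}$$

In case Yes, let $y^*(v,g)\doteq\chi_{b_v^*}(g)+\beta$. Then $h_{w^*}=y^*-\beta$, so
$$P(y^*,w^*)=\beta(1-\beta). \tag{14}$$
For $w\in W$, property (3) shows that $h_w$ is within $\eta$, in $L_2$, of $q_v^w(b_v^*)(y^*-\beta)$. Since $0\le q_v^w(b_v^*)\le1$,
$$P(y,w)\le(1-\beta)\,\mathbb E[yy^*]+\eta .$$
If $\mathbb Ey=\beta$, then $P(y,(1-\beta)w^*)=(1-\beta)(\mathbb E[yy^*]-\beta^2)$. For all such $y$,
$$\max_{w\in W}P(y,w)-P(y,(1-\beta)w^*)\le\beta^2(1-\beta)+\eta. \tag{15}$$

**Step 2: the instance.** The classifier is $\theta=(\theta_0,w)\in\mathbb R\times\mathbb R^{U\times[K]}$. We specify each observation by its score, a linear form in $\theta$. Let $\tau>0$ be a small rational.

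* The mixed points have scores $\tau h_w(v,g)$ and equal weights totaling 1.
* Two positive points, each of weight 1, have scores $2\theta_0$ and $-\theta_0$.
* For each $u$, there are $K+1$ positive *barrier* points, each of weight $\tau^2/|U|$. Their scores are $\frac4\tau w_{ua}$ for $a\in[K]$, and $\frac4\tau(\theta_0-\sum_aw_{ua})$.

For (a), put all mixed points in one bag of proportion $\beta$ and all positive points in another. For (b), group the mixed points into orbits of $g\mapsto g+(1,\dots,1)$, each with proportion $\beta$. Make all multiplicities divisible by $k$, and split the positive points into bags of size $k$.

In both versions, $y^*$ is consistent, and every consistent labeling has $\mathbb Ey=\beta$.

**Step 3: the risk simulates the game.** Let $c_F\doteq-F'(0)>0$ and $z_-\doteq\max\{-z,0\}$. Convexity and non-negativity give
$$F(z)\ge F(0)-c_Fz,\qquad F(z)\ge c_Fz_- .$$
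The function $\psi(t)\doteq F(2t)+F(-t)$ is convex and coercive, with $\psi'(0)<0$. Its largest minimizer $t_0$ is therefore positive. Fix a rational $t_1\in(t_0,(1+\eta)t_0]$. Since $\psi(t_1)>\psi(t_0)$, convexity gives, for small enough $\tau$ and all $t$,
$$\psi(t)\ge\psi(t_0)+2c_F\tau\,(t-t_1)_+ . \tag{16}$$

Define the normalized gain and a rounding $\bar w\in W$ of $\theta$ by
$$G(y,\theta)\doteq\frac{\psi(t_0)+F(0)-ZL(y,\theta)}{2c_F\tau t_0},\qquad\bar w_u\doteq\frac{(w_u)_+}{\max\{t_1,\|(w_u)_+\|_1\}} .$$
We claim that, for a small enough constant $\tau$ and all consistent $y$,
$$G(y,\theta)\le P(y,\bar w)+\eta\qquad\text{for all }\theta, \tag{17}$$
$$G(y,(t_0,t_0w))\ge P(y,w)-\eta\qquad\text{for all }w\in W. \tag{18}$$

For (17), put
$$\zeta\doteq\mathbb E_u\Big[\|(w_u)_-\|_1+\Big(\sum_aw_{ua}-\theta_0\Big)_+\Big].$$
We have $\|w_u-t_1\bar w_u\|_1=\|(w_u)_-\|_1+(\|(w_u)_+\|_1-t_1)_+$. Its average over $u$ is at most $2\zeta+(\theta_0-t_1)_+$. By (13),
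$$P(y,w)\le t_1P(y,\bar w)+2\zeta+(\theta_0-t_1)_+ .$$
The mixed points contribute at least $F(0)-2c_F\tau P(y,w)$ to $ZL$, because $\mathbb Eh_w=0$. The barrier points contribute at least $4c_F\tau\zeta$, and the penalty is non-negative. Adding (16) at $t=\theta_0$,
$$ZL(y,\theta)\ge\psi(t_0)+F(0)-2c_F\tau t_1P(y,\bar w).$$
Since $|P(y,\bar w)|\le1$, this proves (17).

For (18), all barrier scores are non-negative. As $F$ is non-increasing, the barrier points contribute at most $\tau^2(K+1)F(0)$. Since $|h_w|\le1$, the mixed points contribute $F(0)-2c_F\tau t_0P(y,w)+o(\tau)$, uniformly over instances. The remaining two points contribute $\psi(t_0)$, and scaling makes the penalty's contribution at most $\tau^2$. This proves (18).

**Step 4: decoding.** Measure regret in the units of $G$. In case Yes, (15), (17) and (18) show that OPT is at most $\beta^2(1-\beta)+3\eta$.

Let $\hat\theta$ have ratio $1/\beta-\varepsilon$ with slack $\xi\doteq2c_F\tau t_0\eta/Z$. Its regret in these units is at most
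$$(1/\beta-\varepsilon)\big(\beta^2(1-\beta)+3\eta\big)+\eta\ \le\ \beta(1-\beta)-\varepsilon\beta^2/2+3\eta/\beta+\eta .$$
Let $\bar w$ be the rounding of $\hat\theta$. By (14), (17) and (18), the regret of $\hat\theta$ at $y^*$ is at least $\beta(1-\beta)-P(y^*,\bar w)-2\eta$. Combining these bounds with (13),
$$\|q^{\bar w}\|\ge P(y^*,\bar w)\ge\varepsilon\beta^2/2-3\eta/\beta-3\eta>\eta .$$
The last inequality uses $3/\beta+4\le5/\beta$ and the choice of $\eta$. Thus $\bar w$ is a certificate. ∎

## S.7 Proof of Theorem 6

We may assume that $\varepsilon$ is rational. Apply Theorem 3 with $\delta=\varepsilon/8$. Write the linear map $w\mapsto q^w$ as $q^w=\sum_{u,a}w_{ua}x_{ua}$. For each $u$, form the bag $\{x_{ua}\}_{a\in[K]}$ with one positive.

The consistent labelings are exactly the assignments, and $\mu(w)=(2q^w-\sum_{u,a}x_{ua})/m$. The norm $\|\cdot\|$ is a multiple of the Euclidean norm. So estimating $\mu(w)$ within a given factor of the best error is equivalent to doing the same for $q^w$ in $\|\cdot\|$.

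In case Yes, let $q^*\doteq q^{w^*}$, so that $\|q^*\|=1$. By (3), every assignment satisfies $\|q^w-q^*/2\|^2\le1/4+\delta$. The best error is thus at most $1/2+\delta$, and a $(2-\varepsilon)$-approximate estimate $c$ satisfies $\|c-q^*\|\le1-\varepsilon/4$. In particular $c\ne0$, and
$$2\langle c,q^*\rangle=\|c\|^2+1-\|c-q^*\|^2\ge\|c\|^2+\varepsilon/4\ge\sqrt\varepsilon\,\|c\| .$$

Maximize $\langle c,q^w\rangle$ over assignments, one bag at a time. The maximizer $\hat w$ has $\langle c,q^{\hat w}\rangle\ge\langle c,q^*\rangle$. By the Cauchy–Schwarz inequality, $\|q^{\hat w}\|^2\ge\varepsilon/4>\delta$, so $\hat w$ is a certificate. ∎
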